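# Capacitated Labeling Beyond Metrics: A Quasi-Polynomial-Time Dichotomy for Fixed Label Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Capacitated Labeling. A set of $k$ labels and a finite set $\Gamma$ of nonnegative rational cost functions, of any arities, are fixed. An instance has $n$ nodes, assignment costs, weighted terms that apply functions of $\Gamma$ to tuples of nodes, and a capacity for each label. We seek a cheapest labeling within the capacities. When $\Gamma$ consists of one metric, Andrews, Hajiaghayi, Karloff and Moitra gave an $O(\log n)$-approximation algorithm.

We show that in quasi-polynomial time, the only obstacle to a polylogarithmic ratio is the problem of recognizing instances of cost zero. Suppose the zero sets of the functions in $\Gamma$ are preserved by a conservative majority operation and a conservative Mal'tsev operation. Then there is an $O(\log^{6k+2} n)$-approximation algorithm that runs in quasi-polynomial time and violates no capacity. For every other $\Gamma$, a theorem of Bulatov and Marx implies that it is NP-hard to achieve any finite ratio.

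When $\Gamma$ is a single symmetric pairwise cost, metric or not, we obtain the dichotomy in polynomial time, with ratio $O(\log^2 n)$.

## 1 Introduction

Fix a label set $L$ and a finite set $\Gamma$ of cost functions $\psi: L^r \to \mathbb{Q}_{\ge 0}$, where the arity $r$ may depend on $\psi$. An instance of Capacitated Labeling($\Gamma$) consists of a node set $V$, assignment costs $\phi: V \times L \to \mathbb{Q}_{\ge 0}$, a collection of terms $(w, \psi, v_1, \dots, v_r)$ with $w \in \mathbb{Q}_{\ge 0}$ and $\psi \in \Gamma$, and an integer capacity $c_t$ for each label $t$. A labeling $f: V \to L$ costs

$$\sum_{v} \phi(v, f(v)) + \sum_{\text{terms}} w \cdot \psi(f(v_1), \dots, f(v_r)).$$

We want a cheapest labeling that uses each label $t$ at most $c_t$ times. We write $n = |V|$ and $k = |L|$, and assume $\sum_t c_t \ge n$.

If $\Gamma$ is one semimetric, this is Capacitated Metric Labeling with a fixed label space. Andrews, Hajiaghayi, Karloff and Moitra [2] introduced that problem as an extension of the Metric Labeling problem of Kleinberg and Tardos [12]. For constant $k$ they gave a polynomial-time $O(\log n)$-approximation algorithm that respects all capacities. For unbounded $k$ they showed that even recognizing instances of cost zero is hard, which rules out every finite ratio.

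With general costs, the same obstacle appears already for constant $k$, and Bulatov and Marx [4] determined exactly when it does. Is there any other obstacle? Our main result is that, for a polylogarithmic ratio in quasi-polynomial time, there is none.

The algorithm of [2] replaces the graph by one of Räcke's decomposition trees [14] and applies dynamic programming. We replace the tree by an increasing sequence of sets of constraints, and we explain an optimal labeling as a series of cheap corrections, one for each set. The solutions at a single level can be too complicated to serve as the states of a dynamic program. Our main lemma shows that each correction can be imitated by a rule that relabels every node separately. The rule has exactly the same effect on the label counts, costs only polylogarithmically more, and is specified by polylogarithmically many bits. We can therefore try all such rules.

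### 1.1 Non-Metric Costs and Image Segmentation

In image segmentation, capacities prevent one label from taking over the picture [2]. A single metric, however, forces all pairwise evidence to be of one kind. Suppose the labels are **sky**, **grass** and **road**. Texture may suggest that two pixels have the same label. Depth may suggest only that both or neither are **sky**. These are two semimetrics, each with its own weights. The two weighted graphs can have unrelated decomposition trees, while the label counts depend on both. Other models call for asymmetric costs, or for terms on three or more nodes.

The following definition separates the approximable cases from the rest. The *zero set* of $\psi$ is $\{x : \psi(x) = 0\}$. A ternary operation *preserves* a set of tuples if applying it coordinatewise to three members gives a member. It is *conservative* if it always returns one of its arguments.

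**Definition 1.1.** $\Gamma$ is *tame* if the zero sets of all its functions are preserved by two conservative operations $\mathrm{maj}, \mathrm{mal}: L^3 \to L$ satisfying

$$\mathrm{maj}(x,x,y) = \mathrm{maj}(x,y,x) = \mathrm{maj}(y,x,x) = x, \qquad \mathrm{mal}(x,x,y) = \mathrm{mal}(y,x,x) = y.$$

These are called a majority operation and a Mal'tsev operation. Tameness can be decided by a finite search.

**Theorem 1.1.** *Fix $L$ and $\Gamma$.*

1. *If $\Gamma$ is tame, Capacitated Labeling($\Gamma$) has a deterministic $O(\log^{6k+2} n)$-approximation algorithm that violates no capacity. Its running time is $2^{O(\log^5 n)}$ times a polynomial in the input length.*
2. *Otherwise, it is NP-hard to decide whether the optimum is zero. Hence no quasi-polynomial-time algorithm that respects the capacities has a finite ratio, unless $NP \subseteq DTIME(2^{\mathrm{polylog}\, n})$.*

Part 2 follows directly from [4]. Our contribution is part 1. For semimetrics the criterion has a simple form. Call a set of labels a *zero class* of a semimetric if it is a class of the relation "at distance zero."

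**Corollary 1.1.** *A finite set of semimetrics on $L$ is tame, and so falls under part 1 of Theorem 1.1, if and only if any two of their zero classes are nested or disjoint.*

Thus the example above is approximable. If we add a third kind of evidence, that both or neither of two pixels are **road**, every finite ratio becomes NP-hard.

For a smaller family of costs we obtain polynomial time.

**Theorem 1.2.** *Fix $L$ and a finite set $\Gamma$ of binary functions. Suppose $L$ has a partition such that every zero set is a union of products $K \times K'$ of parts, in which no part occurs twice on the same side. Then Capacitated Labeling($\Gamma$) has a polynomial-time $O(\log^2 n)$-approximation algorithm that violates no capacity. If $\Gamma$ is a single symmetric binary function, then either this hypothesis holds or every finite ratio is NP-hard.*

For one metric, the algorithm of [2] remains better than both of ours.

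### 1.2 Exact Sums and Earlier Work

Capacities are one case of a more general guarantee. Given vectors $\gamma(v,t) \in \mathbb{Z}^d$, write $\gamma(f) = \sum_v \gamma(v, f(v))$. Given weighted binary constraints, write $\mathrm{viol}(f)$ for the total weight of those that $f$ violates.

**Theorem 1.3.** *Fix $L$, $d$, and operations as in Definition 1.1. Suppose we are given binary constraints on $V$ that are preserved by both operations, positive integer weights for them, and vectors $\gamma(v,t) \in \mathbb{Z}^d$. Let $N \ge 2$ bound $n$, the total weight, and the absolute values of the entries of $\gamma$. In time $2^{O(\log^5 N)}$ we can compute a list of labelings such that, for every $f: V \to L$, some listed $g$ satisfies*

$$\gamma(g) = \gamma(f) \qquad \text{and} \qquad \mathrm{viol}(g) \le O(\log^{6k+2} N)\, \mathrm{viol}(f).$$

So part 1 of Theorem 1.1 also allows lower bounds on the label counts, polynomially bounded integer node sizes, or any fixed number of exact linear equations with polynomially bounded integer coefficients.

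The closest earlier results are those of [2] and [4]. The algorithm of Bulatov and Marx requires every constraint to be satisfied. Discarding light terms before running it gives a polynomial ratio, and we know of no better earlier bound for general tame $\Gamma$.

Raghavendra and Tan [15] approximate maximization problems with cardinality constraints by semidefinite hierarchies. Ghoshal and Lee [9] characterize the approximability of biased Boolean maximization problems. Such guarantees do not give a multiplicative bound when the optimum violates very little weight. Without capacities, constant-factor approximability has been studied in [5, 6, 13], and Gupta and Talwar [10] give an $O(\log n)$ ratio for constraints that are bijections.

We use several known techniques. The structure in Section 2.1 is essentially that of [4]. Section 3 uses region growing [8] and Räcke's conversion of length bounds into load bounds [14]. The halving argument in Section 4.1 is due to Alon, Hanneke, Holzman and Moran [1], who used it to disambiguate partial concept classes. We combine it with the pigeonhole principle for subset sums, as used in [7], and with a reserve of small repairs in the spirit of the absorbing method [16].

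## 2 Definitions

Until Section 5 we work in the setting of Theorem 1.3. Hidden constants depend only on $k$ and $d$, and logarithms are to base 2. A constraint $e \in E$ has two distinct endpoints, a relation $R_e$ and a weight $w_e$. Parallel constraints are allowed.

We add a dummy label $\bot$, and set $D = L \cup \{\bot\}$ and $q = k+1$. On triples that contain $\bot$, extend the operations as follows.

- $\mathrm{maj}$ returns the first argument in $L$ if exactly one argument is $\bot$, and returns $\bot$ otherwise.
- $\mathrm{mal}$ returns the argument in $L$ if exactly two arguments are $\bot$, and returns $\bot$ otherwise.

Both remain conservative and satisfy the identities of Definition 1.1. Add the pair $(\bot,\bot)$ to every $R_e$. The relations are still preserved, because in each pair either both entries or neither are $\bot$. For $F \subseteq E$, let $\mathrm{Sol}(F) \subseteq D^V$ be the set of labelings satisfying $F$. It always contains the constant labeling $\bot$.

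**Definition 2.1.** A set $\Omega \subseteq D^U$ is *closed* if both operations preserve it. A *condition* is a statement of the form "$f(v) \in S$," with $S \subseteq D$.

Intersections, products and projections of closed sets are closed, and hence so are compositions of closed binary relations. By conservativity, imposing a condition keeps a set closed. We use two standard facts about majority operations.

**Theorem 2.1.** [3, 11] *A closed set on at least two coordinates contains every tuple whose restrictions to pairs of coordinates all lie in the corresponding projections. Whether a system of closed binary constraints and conditions has a solution can be decided in polynomial time.*

### 2.1 Blocks and Branches

**Lemma 2.1.**

*(a) A closed binary relation is a union of rectangles $A_j \times B_j$, where the $A_j$ are pairwise disjoint and so are the $B_j$.*

*(b) Every $S \subseteq D$ with $|S| \ge 2$ has a largest closed equivalence relation other than $S \times S$. We denote it by $\theta_S$.*

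*(c) Let $R$ be a closed binary relation with projections $S$ and $T$, and suppose $R \ne S \times T$. For $(a,b), (a',b') \in R$, we have $a\,\theta_S\,a'$ if and only if $b\,\theta_T\,b'$. So $R$ induces a bijection between the classes of $\theta_S$ and those of $\theta_T$.*

*Proof.* (a) Applying $\mathrm{mal}$ to $(a,b), (a',b), (a',b')$ gives $(a,b')$. So two labels with a common partner have the same partners.

(b) Call an equivalence relation *proper* if it is not $S \times S$. Equality is closed and proper. Let $\alpha, \beta$ be closed and proper, suppose $a\,\alpha\,b$ and $b\,\beta\,c$, and set $x = \mathrm{mal}(a,b,c)$. Then $x\,\alpha\,\mathrm{mal}(b,b,c) = c$ and $x\,\beta\,\mathrm{mal}(a,b,b) = a$. If $x \in \{a,b\}$ then $a\,\alpha\,c$, and if $x = c$ then $a\,\beta\,c$.

Thus $\alpha \circ \beta = \alpha \cup \beta$, and likewise for $\beta \circ \alpha$. So $\alpha \cup \beta$ is a closed equivalence relation. If it were $S \times S$, then $\beta$ would relate all labels in different $\alpha$-classes, and hence all labels. So it is proper, and (b) follows.

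(c) The relation $R$ has at least two rectangles. The $A_j$ are the classes of the proper closed equivalence relation $R \circ R^{-1}$, so they refine $\theta_S$. Carrying $\theta_S$ across the correspondence $A_j \leftrightarrow B_j$ gives the proper closed equivalence relation $R^{-1} \circ \theta_S \circ R$ on $T$, which is contained in $\theta_T$. This is one implication, and the other is symmetric. ∎

Let $\Omega \subseteq D^U$ be closed and nonempty, with projection $S_v$ on node $v$. Call $v$ *fixed* if $|S_v| = 1$. Join two unfixed nodes $u,v$ if the projection of $\Omega$ on them is not $S_u \times S_v$. The connected components are the *blocks* of $\Omega$. Write $\Omega_B$ for the projection on a block $B$.

**Lemma 2.2.** *$\Omega$ is the product of the sets $\Omega_B$ and the values of the fixed nodes. Each $\Omega_B$ is partitioned into closed sets, called its branches. For every $v \in B$, projection on $v$ is a bijection from the branches to the classes of $\theta_{S_v}$.*

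*Proof.* The first statement follows from Theorem 2.1. By Lemma 2.1(c) and connectivity, two members of $\Omega_B$ have equivalent labels at every node of $B$ or at none. Put them in the same branch in the first case. For any $v \in B$, a branch is obtained from $\Omega_B$ by restricting $f(v)$ to one class, so it is closed. ∎

In particular, labelings in different branches differ at *every* node of the block. Passing to a branch also shrinks the projection on every node of the block.

**Lemma 2.3.** *If no member of a closed set $\Omega$ satisfies a given family of conditions, the same is true of some subfamily of at most $q!$ conditions.*

*Proof.* We prove the bound $j!$ when all projections on single nodes have size at most $j$, by induction on $j \ge 1$. If $\Omega$ is empty, no condition is needed. If a condition on a fixed node fails, it suffices alone. Otherwise, by the product structure, the conditions on some block $B$ cannot be met in $\Omega_B$. This block has at most $j$ branches, and each is excluded by at most $(j-1)!$ conditions. ∎

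## 3 Reductions via Chains of Constraints

In this section we construct our substitute for a decomposition tree. For node weights $\mu$, let $\mu(f,g)$ be the total weight of the nodes on which $f$ and $g$ differ.

**Definition 3.1.** A *chain* is a sequence $\emptyset = E_0 \subseteq E_1 \subseteq \dots \subseteq E_h = E$. Its *level-$i$ weight* $\mu_i(v)$ is the total weight of the constraints of $E \setminus E_i$ incident to $v$. A *trace* is a sequence $f_0, \dots, f_h$ with $f_i \in \mathrm{Sol}(E_i)$. The *cost* of the trace is $\sum_{i<h} \mu_i(f_i, f_{i+1})$.

**Lemma 3.1.** [Chain Lemma] *Every trace costs at least $\mathrm{viol}(f_0)$. Moreover, in time polynomial in $N$ we can compute a list of chains with $h = O(\log N)$ such that every $f \in D^V$ begins a trace of cost $O(\log^2 N)\,\mathrm{viol}(f)$ in some listed chain.*

To prove this, we give each constraint a positive integer length $\ell_e$. Put $\ell(F) = \sum_{e \in F} \ell_e$ and $\mathrm{vol}(F) = \sum_{e \in F} w_e \ell_e$. All lengths, and the integer radius $r \ge 1$ used below, will be polynomial in $N$.

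A set $W \subseteq E$ *proves* a condition $\alpha$ from a set $A$ of conditions if every labeling that satisfies $W$ and $A$ satisfies $\alpha$. It *refutes* $A$ if no labeling satisfies both $W$ and $A$. The length of the proof or refutation is $\ell(W)$.

**Lemma 3.2.** *Suppose $W$ proves $\alpha$ from $A \cup A'$, and for each condition in $A'$ we have a proof from $A$ of length at most $p$. In polynomial time we can find a proof of $\alpha$ from $A$ of length at most $\ell(W) + q!\,p$.*

*Proof.* The labelings that satisfy $W$, $A$ and the negation of $\alpha$ form a closed set, and none of them satisfies $A'$. Using Theorem 2.1, discard conditions from $A'$ as long as this remains true. By Lemma 2.3, at most $q!$ are left. Add their proofs to $W$. ∎

### 3.1 A Pruning Procedure

**Lemma 3.3.** *Let $F$ be a set of constraints on $U \subseteq V$, and let each $v \in U$ have a list $S_v \subseteq D$. In polynomial time we can find $F' \subseteq F$ and lists $S'_v \subseteq S_v$ such that:*

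*(a) $w(F \setminus F') \le (q+1)\,\mathrm{vol}(F)/r$;*

*(b) for each constraint of $F'$, every label in the new list of either endpoint has a partner in the new list of the other;*

*(c) for each $v$, we have a proof of "$f(v) \in S'_v$," of length $O(r)$, from the conditions "$f(u) \in S_u$" for $u \in U$.*

*Proof.* Start with the lists $S_v$ at time 0. At time $t = 1, 2, \dots$, remove $b$ from the list of $v$ if some $e \in F$ with $\ell_e \le t$ joins $v$ to a node whose list at time $t - \ell_e$ contained no partner of $b$ under $e$.

Fix $e$ with endpoints $u,v$, and write $R_e \cap (S_u \times S_v)$ as a union of at most $q$ rectangles $A_j \times B_j$. Labels outside the rectangles are gone by time $\ell_e$. Once one side of a rectangle is exhausted, the other is exhausted within $\ell_e$ steps. So (b) fails for $e$ at no more than $(q+1)\ell_e$ times. Stop at the time in $\{1, \dots, r\}$ at which the failing constraints have least weight, and delete them. This gives (a) and (b).

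For (c), consider rooted trees whose vertices are copies of nodes and whose edges are copies of constraints between the corresponding nodes. Each copy is a separate variable and has the original list of its node. We claim that if $b$ is removed from $v$ at time $t$, there is such a tree with four properties. It is rooted at a copy of $v$, it has no solution with $b$ at the root, it has at most $q!$ leaves, and its root-to-leaf paths have length at most $t$.

We use induction on $t$. Suppose the removal is caused by $e$, whose other endpoint is $u$. Join the root by a copy of $e$ to a copy of $u$. Identify that copy with the roots of the trees for all partners of $b$ in $S_u$. The resulting tree has the required depth and excludes $b$.

Now delete non-root leaves as long as $b$ stays excluded. Each remaining leaf, with its edge and list, imposes one condition on its parent. The solutions of the rest of the tree with $b$ at the root form a closed set. By Lemma 2.3 and minimality, at most $q!$ leaves remain. This proves the claim.

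Each trimmed tree has total length at most $q!\,r$, so the construction takes polynomial time. The constraints that appear in the trees for the labels of $S_v \setminus S'_v$ form the proof required in (c). ∎

### 3.2 A Cutting Procedure

We use region growing [8] in the following form. Given a graph with at most $N$ vertices and weighted edge set $F$, one can partition the vertices in polynomial time into clusters, each within distance $r$ of a center in the cluster, so that the edges between clusters have weight $O(\log N)\,\mathrm{vol}(F)/r$.

**Lemma 3.4.** [Local Correction Lemma] *There is a constant $C$ for which the following holds. Given $E' \subseteq E$, we can find in polynomial time a set $E'' \subseteq E'$ and sets $W(v) \subseteq E'$ such that:*

*(a) $w(E' \setminus E'') \le C\,\mathrm{vol}(E) \log N / r$;*

*(b) $\ell(W(v)) \le Cr$ for every $v$;*

*(c) for every $f \in D^V$ there is $f' \in \mathrm{Sol}(E'')$ such that $f'(v) = f(v)$ whenever $f$ satisfies $W(v)$.*

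*Proof.* A call of the following procedure has a node set $U$, constraints $F$, lists $S_v$, and a set $A$ of conditions called its *assumptions*. The first call has $U = V$, $F = E'$, all lists equal to $D$, and no assumptions.

**Cutting Procedure:**

- Apply Lemma 3.3 and delete $F \setminus F'$. If some $S'_v$ is empty, stop.
- Let $H$ be the graph on the nodes with $|S'_v| \ge 2$ whose edges are the constraints of $F'$ that do not contain all of $S'_u \times S'_v$.
- Apply region growing to $H$, and delete the edges of $H$ between clusters.
- For each cluster $Q$ with center $z$, and each class $K$ of $\theta_{S'_z}$:
  - For $v \in Q$, carry $K$ along a shortest path in $H$ from $z$ to $v$, using Lemma 2.1(c). This gives a class $K_v$ of $\theta_{S'_v}$.
  - Recurse on $Q$ with the constraints of $F'$ inside $Q$, the lists $K_v$, and the assumptions $A \cup \{f(z) \in K\}$.

Let $E''$ consist of the constraints of $E'$ that no call deletes. Lists shrink strictly in each recursive call, so the depth is at most $q$, and every node and constraint belongs to $O(1)$ calls. This gives (a).

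*Short proofs.* In every call, each condition "$f(v) \in S_v$" and "$f(v) \in S'_v$" has a proof of length $O(r)$ from the assumptions. This is trivial for the initial lists. It passes from $S$ to $S'$ by Lemmas 3.3(c) and 3.2. It passes to a recursive call by Lemma 3.2, since the path from $z$ to $v$ proves "$f(v) \in K_v$" from "$f(z) \in K$" and the lists $S'$. There are $O(1)$ such steps.

A call is *dead* if some $S'_v$ is empty, or if all recursive calls for one of its clusters are dead. Otherwise it is *live*. The assumptions of a dead call have a refutation of length $O(r)$. In the first case, use the proof of "$f(v) \in \emptyset$." In the second, combine the proof of "$f(z) \in S'_z$" with the refutations for the at most $q$ recursive calls. The first call is live, since the constant labeling $\bot$ satisfies all constraints.

Let $W(v)$ be the union, over all calls containing $v$, of the following sets where they exist: the proof of "$f(v) \in S'_v$," the proof of "$f(z) \in S'_z$" for the center $z$ of the cluster of $v$, and the refutation of the call. This gives (b).

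*The correction.* Given $f$, define $f'$ by descending through live calls. A node with $|S'_v| = 1$ receives its only label. For each cluster, enter the call whose class contains $f(z)$ if that call exists and is live, and enter any live call otherwise.

By induction from the deepest calls upward, $f'$ respects the lists $S'$ of every call entered and satisfies its constraints in $E''$. Indeed, constraints inside a cluster are passed down. Every other surviving constraint contains $S'_u \times S'_v$. When one list is a singleton, this follows from Lemma 3.3(b). Hence $f' \in \mathrm{Sol}(E'')$.

Suppose $f$ satisfies $W(v)$. Consider an entered call that contains $v$ and whose assumptions $f$ satisfies; the first call is one. Then $f(v) \in S'_v$. If this list is a singleton, $f'(v) = f(v)$. Otherwise $f(z) \in S'_z$, and $f$ satisfies the assumptions of the call for the class of $f(z)$. That call is not dead, since its refutation would lie in $W(v)$. So it is entered, and we repeat the argument there. This proves (c). ∎

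### 3.3 From Lengths to Loads

*Proof of Lemma 3.1.* Suppose $f_0$ violates $e$, and let $j$ be least with $e \in E_j$. Since $f_j$ satisfies $e$, an endpoint of $e$ changes its label between $f_i$ and $f_{i+1}$ for some $i < j$. That change is charged $w_e$ as part of $\mu_i$. This proves the first statement.

For the second, assume $E \ne \emptyset$, and let $h$ be the least positive integer with $2^h > 2C\,w(E)\log N$. Suppose we are given lengths with $\mathrm{vol}(E) \le 2w(E)$. Starting from $E$, apply Lemma 3.4 successively with $r = 2^i$ for $i = h, \dots, 1$, and call the results $E_i$ and $W_i(v)$. Set $E_0 = W_0(v) = \emptyset$.

The first step deletes weight less than 1, so $E_h = E$. Summing a geometric series gives

$$w(E \setminus E_i) = O(\log N)\,\mathrm{vol}(E)/2^i.$$

This holds for $i = 0$ as well, because lengths are at least 1. Define

$$\mathrm{load}(e) = \sum_{i<h} \ \sum_{v:\ e \in W_i(v) \cup W_{i+1}(v)} \mu_i(v).$$

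Since $\sum_v \mu_i(v) = 2w(E \setminus E_i)$, there is a number $\kappa = O(\log^2 N)$, independent of the lengths, such that

$$\sum_e \ell_e\, \mathrm{load}(e) \le \kappa\, w(E). \tag{3.1}$$

Given $f$, let $f_0 = f$ and let $f_i$ be its correction for $E_i$. If $f_i(v) \ne f_{i+1}(v)$, then $f$ violates a constraint of $W_i(v) \cup W_{i+1}(v)$. So this trace costs at most the total load of the constraints that $f$ violates.

It remains to find chains whose average load on each $e$ is $O(\kappa)\,w_e$. All loads are at most $\rho = 2h\,w(E)$. Start with $y_e = 1$ for every $e$, and repeat the following step $T = \lceil \rho \log (2|E|) \rceil$ times. Put $Y = \sum_e y_e$ and

$$\ell_e = \left\lceil \frac{w(E)\, y_e}{w_e\, Y} \right\rceil,$$

so that $\mathrm{vol}(E) \le 2w(E)$. Construct the chain for these lengths, and multiply each $y_e$ by $1 + \mathrm{load}(e)/(\rho w_e)$.

By (3.1), each step multiplies $Y$ by at most $1 + \kappa/\rho$. Let $\mathrm{total}(e)$ be the sum of the $T$ loads on $e$. As $1 + x \ge 2^x$ on $[0,1]$,

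$$2^{\mathrm{total}(e)/(\rho w_e)} \le |E| \exp(\kappa T/\rho).$$

Hence $\mathrm{total}(e)/T \le (1 + 2\kappa)\,w_e$. For any $f$, the average cost of its $T$ traces is therefore at most $(1+2\kappa)\,\mathrm{viol}(f)$. ∎

## 4 Preserving Sums Exactly

The algorithm does not know the trace of an optimal labeling. In this section we show that each step of a trace can be imitated by a rule from a short list, computed without that knowledge.

We first treat an abstract problem. There are at most $N$ *items*, and each has a nonempty *menu* of vectors in $\{-N, \dots, N\}^d$. A *choice* on a set of items picks one vector from each of their menus. It is *complete* if it is defined on all items.

Let $s = O(\log N)$ be the least positive integer with $2^s > (4sN+1)^d$. By the pigeonhole principle:

(4.1) *Any sequence of $s$ vectors in $\{-2N, \dots, 2N\}^d$ has two different sets of positions with the same sum.*

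### 4.1 Predicting Stable Choices

An *exchange* for a choice $x$ is a choice $x'$ on the same items, with the same sum, that differs from $x$ on at least one and at most $s$ items. These items are its *support*. Let $\Phi \subseteq \mathbb{Z}^d$ be a given set of polynomial size with $0 \in \Phi = -\Phi$. An exchange *avoids* $\Phi$ if $x'_i - x_i \notin \Phi$ for every $i$ in its support.

Number all (item, vector) pairs of the menus from 1 to $m$, and give pair $j$ the *price* $2^j$. Some specified pairs may also carry a *surcharge* of $2^{m+1}$. Different choices on the same items then have different total prices. A choice is *$\Phi$-stable* if no exchange that avoids $\Phi$ lowers its price.

**Lemma 4.1.** [Prediction Lemma] *In time $2^{O(\log^3 N)}$ we can compute a list of complete choices with the following property. For every $\Phi$-stable choice $x$, on any set $A$ of items, some listed $\tau$ has $x_i - \tau_i \in \Phi$ for all $i \in A$.*

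*Proof.* A *comparison* consists of an item and two vectors in its menu whose difference is outside $\Phi$. To *decide* it is to name one of the two as the winner. Let $M = N^{O(1)}$ be the number of comparisons.

For every set of $s$ comparisons we forbid one way of deciding them all. If two of them have the same item, we forbid an outcome in which those two have different winners. If all have different items, then by (4.1) there are two outcomes whose winners have the same sum. We fix two such outcomes and forbid the one with the higher price. A set of decisions is *legal* if it contains no forbidden outcome. Subsets of legal sets are legal.

A $\Phi$-stable choice $x$ on $A$ defines a set $\sigma_x$ of decisions: for $i \in A$, the vector $x_i$ wins every comparison of item $i$ in which it appears. This set is legal. It never has two different winners for one item, and a forbidden outcome of the second kind would give a cheaper exchange that avoids $\Phi$.

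We now use the halving argument of [1]. For a set $\sigma$ of decisions, let $\nu(\sigma)$ count the sets $S$ of undecided comparisons such that every way of deciding $S$ extends $\sigma$ legally. Such sets have fewer than $s$ elements, so $\nu(\emptyset) \le (M+1)^s$, and $\nu$ can be computed in time $2^{O(\log^2 N)}$. If $\sigma$ is legal, then $\nu(\sigma) \ge 1$.

Let $\sigma_0, \sigma_1$ be the two extensions of $\sigma$ to one further comparison $c$. A set $S$ counted for either of them is counted for $\sigma$. If it is counted for both, then $S \cup \{c\}$ is also counted for $\sigma$. Hence

$$\nu(\sigma) \ge \nu(\sigma_0) + \nu(\sigma_1).$$

Let $\hat\sigma$ extend $\sigma$ by deciding each remaining comparison, separately, in the way that gives the larger value of $\nu$. Ties are broken by a fixed rule.

Start from $\sigma = \emptyset$. While $\hat\sigma$ contradicts a decision of $\sigma_x$, add that decision to $\sigma$. Each addition at least halves $\nu(\sigma)$, and $\sigma$ stays legal. So $\hat\sigma$ extends $\sigma_x$ for some $\sigma$ with at most $s \log(M+1)$ decisions. There are $2^{O(\log^3 N)}$ sets of at most this size, and we try them all.

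For each, let $\tau_i$ be a vector of item $i$ that loses no comparison under $\hat\sigma$, or any vector in the menu if there is none. When $\hat\sigma$ extends $\sigma_x$ and $i \in A$, the vector $x_i$ loses no comparison, so neither does $\tau_i$. If $x_i - \tau_i$ were outside $\Phi$, then $\tau_i$ would lose to $x_i$. ∎

A choice that is cheapest among those with the same items and the same sum is $\{0\}$-stable. So the list for $\Phi = \{0\}$ contains an extension of every such choice.

### 4.2 Overriding Few Items

Now each item $i$ has an *inner* menu $\Sigma_i$ and an *outer* menu $\Sigma_i^+ \supseteq \Sigma_i$. A *plan* is a set $P$ of items together with vectors $p_i \in \Sigma_i^+$ for $i \in P$.

An unknown set $A$ of items is active, and an unknown choice on $A$ leaves the inner menus on only a few items. We want a plan that takes over all such departures, without changing the sum and without disturbing many active items.

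**Lemma 4.2.** [Override Lemma] *In time $2^{O(\log^3 N)}$ we can compute a list of plans with the following property. Let $J \subseteq A$ be sets of items, and let $x_i \in \Sigma_i^+$ for $i \in J$ and $x_i \in \Sigma_i$ for $i \in A \setminus J$. Then there are a listed plan $(P,p)$, a set $T$, and a choice $x'$ on $A$ such that:*

*(a) $\sum_{i \in A} x'_i = \sum_{i \in A} x_i$;*

*(b) $x'_i = p_i$ for $i \in A \cap P$, and $x'_i \in \Sigma_i$ for $i \in A \setminus P$;*

*(c) $J \cup (A \cap P) \subseteq T \subseteq A$, $|T| \le 7s^6|J|$, and $x' = x$ outside $T$.*

*Proof.* We list the empty plan, which handles $J = \emptyset$. So let $b = |J| \ge 1$ and $R = 2bs^3$.

*Step 1: a reserve of repairs.* In this step, all changes to $x$ use the inner menus and the items of $A \setminus J$. Call a vector $u$ *abundant* if there are $R$ disjoint sets of at most $s^2$ items such that, inside each set, one change to $x$ adds $u$ to the sum and another change adds $-u$. For a set $\Lambda$ of vectors, let $\Phi(\Lambda)$ consist of their combinations with coefficients in $\{-1,0,1\}$.

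We claim that there are a set $\Lambda \subseteq \{-2N, \dots, 2N\}^d$ of fewer than $s$ abundant vectors and a set $X \subseteq A \setminus J$ with $|X| \le 4bs^6$, such that no exchange supported in $A \setminus (J \cup X)$ avoids $\Phi(\Lambda)$.

Start with $\Lambda = \emptyset$. Take a maximal family of exchanges that avoid $\Phi(\Lambda)$ and have disjoint supports. If it has fewer than $2Rs^2$ members, let $X$ be the union of the supports and stop.

Otherwise, pick one item from the support of each exchange $j$, and let $u_j \notin \Phi(\Lambda)$ be the change on that item. Changing only this item adds $u_j$ to the sum. Changing only the rest of the support adds $-u_j$. A *representation* of $u_j$ is a nonempty set $I$ of at most $s$ indices with $u_j = \sum_{j' \in I} \pm u_{j'}$. If $u_j$ has $R$ disjoint representations, it is abundant.

Suppose that no $u_j$ does. For each $j$, let $H_j$ be the union of a maximal family of disjoint representations of $u_j$. Then $|H_j| \le (R-1)s$, and $H_j$ meets every representation of $u_j$. Join $j$ to each index in $H_j \setminus \{j\}$. This graph has at least $2Rs^2$ vertices and average degree at most $2(R-1)s$, so by Turán's theorem it has an independent set of size $s$.

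By (4.1), one vector $u_j$ indexed by that set is a signed sum of others indexed by it. The sum is nonempty because $u_j \ne 0$. This is a representation disjoint from $H_j$, a contradiction.

So some $u_j$ is abundant. Add it to $\Lambda$ and repeat. Each added vector lies outside the current $\Phi(\Lambda)$, so the subset sums of $\Lambda$ remain distinct. By (4.1), $|\Lambda|$ stays below $s$ and the process stops. This proves the claim.

*Step 2: a template.* The restriction of $x$ to $A \setminus (J \cup X)$ is $\Phi(\Lambda)$-stable for the inner menus. By Lemma 4.1, a listed complete choice $\tau$, with $\tau_i \in \Sigma_i$, satisfies

$$x_i - \tau_i \in \Phi(\Lambda) \quad \text{for } i \in A \setminus (J \cup X). \tag{4.2}$$

*Step 3: the set $P$.* Use the outer menus, with a surcharge on every vector of item $i$ other than $\tau_i$. On $A \setminus X$, consider the choice that equals $x$ on $J$ and $\tau$ elsewhere. Let $y$ be the cheapest choice on $A \setminus X$ with the same sum. The set $J' = \{i \in A \setminus X : y_i \ne \tau_i\}$ has at most $b$ elements, because a surcharge exceeds all the other prices together.

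By Lemma 4.1, a listed complete choice $\hat y$ extends $y$. Put $P = \{i : \hat y_i \ne \tau_i\}$. Then $J' \subseteq A \cap P \subseteq J' \cup X$.

Let $x''$ equal $y$ on $J \cup J'$ and $x$ on the rest of $A$. Since $\sum_{i \in J'} (y_i - \tau_i) = \sum_{i \in J} (x_i - \tau_i)$,

$$\sum_{i \in A} x_i - \sum_{i \in A} x''_i = \sum_{i \in J' \setminus J} (x_i - \tau_i).$$

By (4.2), this deficit is a sum of at most $bs$ vectors $\pm u$ with $u \in \Lambda$. Restore them one at a time, each using one of the $R$ sets for $u$. At any time, $J'$ and the sets already used contain at most $b + (bs-1)s^2 < R$ items, so one of the $R$ sets avoids them all.

After these repairs $x''$ has the same sum as $x$. Also $x''_i \in \Sigma_i$ for every $i \in A \setminus J'$, since the items of $J \setminus J'$ now have value $\tau_i$.

*Step 4: the vectors $p_i$.* Let $z$ be the cheapest choice on $A \cap P$, from the outer menus, with the same sum as $x''$ has there. By Lemma 4.1, a listed complete choice extends $z$. Let $p$ be its restriction to $P$. Let $x'$ equal $z$ on $A \cap P$ and $x''$ elsewhere. Then (a) and (b) hold.

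For (c), let $T$ be the union of $J$, $J'$, $X$ and the repair sets. Its size is at most $2b + 4bs^6 + bs^3 \le 7bs^6$.

The plan is determined by $\Lambda$ and by one member of each of three successive lists. Each list is computed from the menus and the earlier selections alone. Trying all possibilities takes time $2^{O(\log^3 N)}$. ∎

### 4.3 Relabeling Node by Node

A *relabeling* is a function $\lambda: V \times D \to D$. It sends a labeling $g$ to the labeling $\l\!\!\;$$v \mapsto \lambda(v, g(v))$, which we write as $\lambda(g)$.

**Lemma 4.3.** [Relabeling Lemma] *Let $\Omega = \mathrm{Sol}(F)$ for some $F \subseteq E$. Let $\mu: V \to \mathbb{Z}_{\ge 0}$ and $\gamma: V \times D \to \mathbb{Z}^d$ have entries bounded by $N^{O(1)}$. In time $2^{O(\log^4 N)}$ we can compute a list of relabelings, each of which maps $\Omega$ into $\Omega$, such that for all $f, g \in \Omega$ some listed $\lambda$ satisfies*

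$$\gamma(\lambda(g)) = \gamma(f) \qquad \text{and} \qquad \mu(\lambda(g), g) \le O(\log^{6k} N)\, \mu(f,g).$$

*Proof.* Apply Lemma 2.2 recursively. The blocks of $\Omega$ have depth 1, and the blocks of a branch of a depth-$j$ block have depth $j+1$. Each block carries its closed set of labelings. Projections shrink at every step and have size at least 2 inside a block, so the depth is at most $q - 1 = k$. There are $O(n)$ blocks, and Theorem 2.1 lets us compute them in polynomial time.

A labeling in $\Omega$ *visits* all blocks of depth 1. In a visited block it *takes* the branch that contains its restriction, and it then visits the blocks of that branch. Lemma 2.2 gives two facts.

1. If a member of $\Omega$ is replaced, on some disjoint visited blocks, by arbitrary labelings from the sets of those blocks, the result is in $\Omega$. It still visits those blocks.
2. The label of $v$ alone determines which blocks containing $v$ are visited, and which branches are taken in them.

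We will *mark* some branches, and attach to each marked branch a labeling from the set of its block. The marks define a relabeling as follows. Given $(v,a)$, follow the sequence of branches in fact 2. At the first marked branch, return the label that the attached labeling gives to $v$. If there is no marked branch, or if no member of $\Omega$ gives $v$ the label $a$, return $a$. By fact 1, this relabeling maps $\Omega$ into $\Omega$.

*The list.* Treat each branch as an item. Its inner menu is the set of $\gamma$-sums of the labelings in the branch. Its outer menu is the set of $\gamma$-sums of all labelings in its block's set. These menus have polynomial size. We compute them from the deepest blocks upward, by unions and sums of sets, and keep a labeling for each attainable sum.

Group the blocks by depth and by weight $\sum_{v \in B} \mu(v)$. Weight zero forms one class, and each interval $[2^c, 2^{c+1})$ forms another. There are $O(\log N)$ groups. Apply Lemma 4.2, with $N^{O(1)}$ in place of $N$, to the branches of each group. For every way of selecting one plan per group, mark the branches in the plans and attach labelings with the prescribed sums. This gives $2^{O(\log^4 N)}$ relabelings.

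*The right member of the list.* Fix $f$ and $g$. We select plans in order of increasing depth. Once those of depth less than $j$ are selected, call a depth-$j$ block *open* if $g$ visits it and takes no marked branch above it. We maintain $f^j \in \Omega$ such that:

- $\gamma(f^j) = \gamma(f)$;
- $f^j$ visits every open block of depth $j$;
- outside these blocks, $f^j$ agrees with the result of applying the current marks to $g$.

Later marks do not change that result outside the open blocks. Initially $f^1 = f$ works, because nodes outside the depth-1 blocks are fixed in $\Omega$.

Consider one group of depth $j$. Let $A$ be the set of branches that $g$ takes in the open blocks of the group. For $i \in A$, let $x_i$ be the $\gamma$-sum of $f^j$ on the corresponding block. Let $J \subseteq A$ consist of the branches that $f^j$ does not take. Select the plan that Lemma 4.2 provides, along with $T$ and $x'$.

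Change $f^j$ on the blocks of $T$. For a marked branch, use its attached labeling. For an unmarked branch $i \in T$, use a labeling in that branch with sum $x'_i$. Doing this for all groups of depth $j$ gives $f^{j+1} \in \Omega$ with the same $\gamma$-sum.

In every open block where the branch of $g$ is unmarked, $f^{j+1}$ now takes that branch too. It therefore visits the blocks of the branch and agrees with $g$ on the fixed nodes of the branch. So the three properties are maintained.

In each group, the changed blocks weigh at most $14s^6$ times as much as the blocks of $J$. On the blocks of $J$, the labelings $f^j$ and $g$ differ at every node. Open blocks of one depth are disjoint, so

$$\mu(f^{j+1}, g) \le (1 + 14s^6)\, \mu(f^j, g).$$

There are no blocks of depth $k+1$, so $f^{k+1} = \lambda(g)$ for the final marks. ∎

## 5 Capacitated Labeling for Constant k

We now combine the Chain Lemma with the Relabeling Lemma, and then return to general cost functions.

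### 5.1 Composing the Relabelings

*Proof of Theorem 1.3.* Set $\gamma(v,\bot) = 0$, and add two coordinates:

$$\gamma_0(v,a) = \big(\gamma(v,a),\ 1_{[a = \bot]},\ 0\big).$$

The first counts dummy labels, and the second will accumulate the cost of a trace. Let $\mathbf{e}$ be the unit vector of the last coordinate.

**Algorithm 1**

- Select a chain from the list of Lemma 3.1.
- For $i = 0, \dots, h$:
  - Select $\lambda_i$ from the list of Lemma 4.3 for $\mathrm{Sol}(E_i)$, $\mu_i$ and $\gamma_i$.
  - Set $\gamma_{i+1}(v,a) = \gamma_i(v, \lambda_i(v,a)) + \mu_i(v)\, 1_{[\lambda_i(v,a) \ne a]}\, \mathbf{e}$.
- Let $g_{h+1}$ be the constant labeling $\bot$, and set $g_i = \lambda_i(g_{i+1})$ for $i = h, \dots, 0$.
- Output $g_0$ if it does not use $\bot$.

We run the algorithm for all possible selections. Every $\gamma_i$ has dimension $d+2$ and entries bounded by $(h+2)N$. There are $O(\log N)$ selections, so the total time is $2^{O(\log^5 N)}$.

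In every run, $g_0, \dots, g_h$ is a trace, since $\lambda_i$ maps $\mathrm{Sol}(E_i)$ into itself and these sets grow as $i$ decreases. Also, for every labeling $g$,

$$\gamma_{i+1}(g) = \gamma_i(\lambda_i(g)) + \mu_i(\lambda_i(g), g)\, \mathbf{e}. \tag{5.1}$$

Fix $f: V \to L$. Select a chain in which $f$ begins a trace $f_0, \dots, f_h$ of cost $O(\log^2 N)\,\mathrm{viol}(f)$. Let $f_{h+1}$ be the constant labeling $\bot$. Both $f_i$ and $f_{i+1}$ lie in $\mathrm{Sol}(E_i)$, so we can select $\lambda_i$ with

$$\gamma_i(\lambda_i(f_{i+1})) = \gamma_i(f_i), \qquad \delta_i := \mu_i(\lambda_i(f_{i+1}), f_{i+1}) \le O(\log^{6k} N)\, \mu_i(f_i, f_{i+1}).$$

Apply (5.1) along each of the two sequences. Since they end in the same labeling,

$$\gamma_0(g_0) + \sum_{i \le h} \mu_i(g_i, g_{i+1})\, \mathbf{e} \;=\; \gamma_{h+1}(\bot) \;=\; \gamma_0(f) + \sum_{i \le h} \delta_i\, \mathbf{e}.$$

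The first $d$ coordinates give $\gamma(g_0) = \gamma(f)$. The next shows that $g_0$ does not use $\bot$. Since $\mu_h = 0$, the last coordinate and Lemma 3.1 give

$$\mathrm{viol}(g_0) \le \sum_{i<h} \mu_i(g_i, g_{i+1}) = \sum_{i<h} \delta_i \le O(\log^{6k+2} N)\, \mathrm{viol}(f). \qquad ∎$$

### 5.2 The Dichotomy

From here on, hidden constants may depend on $\Gamma$. The hardness comes from the following result.

**Theorem 5.1.** [4, Theorem 1.2 with Lemmas 3.1 and 3.5] *Suppose a finite set of relations on $L$ is not preserved by any pair consisting of a conservative majority operation and a conservative Mal'tsev operation. Then it is NP-complete to decide whether a system of constraints from this set has a solution that uses each label a prescribed number of times.*

*Proof of Theorem 1.1.* For part 2, apply Theorem 5.1 to the zero sets. Turn each constraint into a term of weight 1, set $\phi = 0$, and use the prescribed numbers as capacities. They sum to $n$, so they must be met exactly. The optimum is zero if and only if the system has the required solution.

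For part 1, first merge terms with the same function and tuple of nodes, leaving $n^{O(1)}$ terms. Replace each term of arity at least 2 by the projections of its zero set on all pairs of positions, each with the weight of the term. By Theorem 2.1, the function in the term is positive exactly when one of these constraints is violated. Move unary terms, and constraints whose endpoints coincide, into $\phi$. As $\Gamma$ is fixed, the cost of every labeling changes by at most a constant factor in either direction.

Next we make the coefficients small. Let $f$ be optimal for the new instance, with cost $OPT$, and let $m$ be $n$ plus the number of constraints. Guess the largest weight or assignment cost $M$ that $f$ pays, taking $M = 1$ if $OPT = 0$. Replace every weight and assignment cost $c$ by $\min(\lceil cm/M \rceil, m^3)$, and drop constraints of weight zero. If $OPT > 0$, then $M \le OPT \le mM$. So in all cases the scaled cost of $f$ is at most $2(m/M)\,OPT \le 2m^2$.

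Apply Theorem 1.3 with $d = k+1$. Here $\gamma(v,t)$ consists of the unit vector of $t$ and the scaled assignment cost. Some listed $g$ has the same label counts as $f$, and its scaled cost is at most $\rho = O(\log^{6k+2} n)$ times that of $f$.

For large $n$ we have $2\rho m^2 < m^3$, so $g$ pays no truncated coefficient. Its unscaled cost is then at most $2\rho\,OPT$. We return the cheapest labeling within the capacities that is found for any guess. Instances of bounded size are solved by exhaustive search. ∎

*Proof of Corollary 1.1.* Suppose two zero classes intersect and are not nested. Let $\alpha$ and $\beta$ be the corresponding zero sets. There are labels with $a\,\alpha\,b$ and $b\,\beta\,c$ such that $(a,c)$ lies in neither relation. By the proof of Lemma 2.1(b), no conservative Mal'tsev operation preserves both.

Conversely, suppose all zero classes are nested or disjoint, and add the singletons to this family of sets. Call a position of a triple *odd* if some set of the family contains the other two entries but not this one. At most one position is odd. If one is, let $\mathrm{mal}$ return its entry and let $\mathrm{maj}$ return the first of the other two. If none is, let both return the first entry. These operations are conservative and satisfy the identities.

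Let $\alpha$ be a zero set, and take two triples that are entrywise $\alpha$-equivalent. If all entries lie in one $\alpha$-class, so do the results. Otherwise, suppose a set $K$ makes some position of one triple odd. If the other two entries are $\alpha$-equivalent, their class makes that position odd in both triples. If they are not, then $K$ is a union of $\alpha$-classes, so $K$ does. Hence each operation selects the same position in both triples, and it preserves $\alpha$. ∎

### 5.3 Polynomial Time

*Proof of Theorem 1.2.* Replace terms by constraints and scale as above. Whether a constraint holds depends only on the parts that contain the two labels. On the set of parts, each relation is a partial bijection.

Take the operations of the preceding proof for the family of singletons. They select a position according to which entries are equal, so they preserve partial bijections. We may therefore apply Lemma 3.1 with the parts as labels.

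For each listed chain, we minimize the assignment cost of a labeling plus the cost of a trace that begins with its parts, subject to the capacities. By Lemma 3.1, the best result is an $O(\log^2 n)$-approximation for the scaled instance, and hence for the original one.

This minimum is found by dynamic programming, as in [2]. The connected components of the graphs $(V, E_i)$ form a rooted forest, in which the parent of a level-$i$ component is the level-$(i+1)$ component containing it. A component has at most $q$ solutions, since the value at one node determines all the others.

For each component, each of its solutions, and each vector of label counts, we store the least cost incurred below that component. At level 0, a node chooses a label in the specified part, and $\bot$ is not allowed. The cost of the link from a child to its parent depends only on their two solutions. We combine the children one at a time, and finally the roots. This takes time $n^{O(k)}$.

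For the last statement, let $\Gamma$ be one symmetric binary function. If it is not tame, Theorem 1.1 gives the hardness. If it is tame, its zero set is a union of rectangles as in Lemma 2.1(a). Partition the labels according to their sets of partners. By symmetry, both sides of every rectangle are parts, so the hypothesis holds. ∎

## 6 Open Question

Theorem 1.1 classifies every fixed $\Gamma$, but it does not give a polynomial-time algorithm. The Chain Lemma takes polynomial time and loses $O(\log^2 n)$. All the remaining time and loss come from Section 4, where the label counts are preserved exactly. We do not know whether either is necessary, even for the three-label example of Section 1.1.

**Open Question 1.** *Does every tame $\Gamma$ admit a polynomial-time algorithm with a polylogarithmic ratio that violates no capacity? Can the exponent of the logarithm be made independent of $k$?*
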